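# ON THE UNIFORM LIMITS OF KERNEL DENSITY ESTIMATES WITH ARBITRARY KERNELS

Claude

*Autonomous unpublished manuscript*

**Abstract**

For integrable kernels, Schuster, Chen and Cheng showed that uniform convergence of the kernel estimate forces the sampled distribution $F$ to have a uniformly continuous density, equal to the limit. Here the kernel is an arbitrary Borel function on $R^p$ and the limit is any bounded function. A limit which is a probability density must still be the density of $F$, under a condition on the ratios of the bandwidths $h_n$. When $nh_n^p/\log n\to\infty$, this condition is also necessary.

When $h_{n+1}/h_n\to1$, every limit has the form $T*F$ with $T$ homogeneous of degree $-p$, and we determine all uniformly continuous limits. For such bandwidths, a limit which is not almost everywhere zero forces a density if $p=1$, although the density may be unbounded. If $p\ge2$, then $F$ may be singular, but when it has moments of all orders, one of its one-dimensional marginals has a square integrable density.

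---

Let $X_1,X_2,\dots$ be independent observations from a distribution $F$ on $R^p$. For a function $u$ write $u_h(x)=h^{-p}u(x/h)$ and $\|u\|=\sup_x|u(x)|$. Given a real Borel function $K$ and positive numbers $h_n\to0$, form the kernel estimate

$$f_n(x)=\frac1n\sum_{i=1}^nK_{h_n}(x-X_i).\tag{1}$$

Assume only that, for some bounded function $g$,

$$\|f_n-g\|\to0.\tag{2}$$

What can $g$ be, and what must $F$ be? Whenever (2) is a hypothesis below, convergence in probability is enough. Whenever it is a conclusion, it holds almost surely.

Schuster [1, 2] proved, for $p=1$ and a restricted class of kernels, that $g$ is uniformly continuous and is the density of $F$. Chen (see [3]) reduced the assumption on $K$ to its being a density of bounded variation. Cheng [3] removed bounded variation and treated every $p$. For non-negative integrable $K$, he identified boundedness of $K$, $\int K=1$ and $nh_n^p\to\infty$ as the conditions for Schuster's conclusion. The threshold $nh_n^p/\log n\to\infty$ is known for regular integrable kernels [4], and later work such as [5, 6] gives rates under entropy conditions.

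Integrability is the hypothesis which remains in Cheng's theorem. It excludes the kernel $\sin x/(\pi x)$ of the Fourier integral estimate [7, 8]. We remove it, and find that singular integrals of $F$ then appear as limits. We know of no earlier converse theorem in this generality.

The first result concerns limits which are densities, and allows arbitrary norming constants. It uses the following condition:

$$\text{for every }A\text{ there are }m_j,n_j\to\infty\text{ with }\ A<\lim_j h_{n_j}/h_{m_j}<\infty.\tag{3}$$

This holds, for example, if $\inf_n h_{n+1}/h_n>0$.

**Theorem 1.** (i) *Assume (3). Let $K$, $F$ and the real numbers $c_n$ be arbitrary. If $\|c_nf_n-g\|\to0$ in probability and $g$ is a bounded probability density, then $g$ is uniformly continuous and is the density of $F$.*

(ii) *Suppose that (3) fails and $nh_n^p/\log n\to\infty$. Then there are a smooth bounded square integrable kernel and two different smooth densities $f,g$ such that (2) holds for a sample from $f$.*

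To describe the other limits, call $(h_n)$ *regular* if $h_{n+1}/h_n\to1$. Let $\mathcal S$ be the Schwartz space. Let $\mathcal T$ be the set of real tempered distributions $T$ which are homogeneous of degree $-p$ and for which $T*\varphi$ is bounded for every $\varphi\in\mathcal S$. For $T\in\mathcal T$, the distribution $T*F$ is defined by $(T*F)*\varphi=(T*\varphi)*F$. The set $\mathcal T$ contains the unit mass $\delta$ and the kernels of the Hilbert and Riesz transforms.

**Theorem 2.** *Suppose that $K$ is not almost everywhere zero and (2) holds.*

(i) *$K$ is bounded and $nh_n^p/\log n\to\infty$. If $F$ has a density, then $g$ is uniformly continuous.*

(ii) *If $(h_n)$ is regular, then $K_h$ converges in $\mathcal S'$, as $h\to0$, to some $T\in\mathcal T$, and $g=T*F$ as distributions.*

*Conversely, let $T\in\mathcal T$ and $F$ be such that $T*F$ is a bounded uniformly continuous function $g$. Then (2) holds for some regular $(h_n)$ and some smooth $K$ with $K_h\to T$.*

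We call $T$ the *limit of the kernel*. It does not depend on $F$ or $(h_n)$, and it decides whether Schuster's conclusion is valid.

**Theorem 3.** *Consider regular bandwidths only. Let $K$ be a kernel, not almost everywhere zero, for which (2) holds in at least one case, and let $T$ be its limit.*

(i) *In order that (2) always imply that $F$ has the uniformly continuous density $g$, it is necessary and sufficient that $T=\delta$, that is,*

$$\lim_{h\to0}\int K(x)\varphi(hx)\,dx=\varphi(0)\qquad(\varphi\in\mathcal S).$$

(ii) *If some limit $g$, not almost everywhere zero, is non-negative or integrable, then $T=c\delta$ with $c\ne0$. For such $T$, (2) always implies that $F$ has the uniformly continuous density $g/c$.*

(iii) *If $K$ is continuous and vanishes at infinity, and $T$ is not a non-zero multiple of $\delta$, then (2) holds for some bandwidths and some $F$ with an essentially unbounded density.*

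For instance, (iii) applies to $K(x)=(1+x)/\{\pi(1+x^2)\}$, the sum of the Poisson kernel and its conjugate. This kernel is smooth, has bounded variation, and satisfies $\int_{-A}^AK\to1$.

The last theorem says how much absolute continuity survives. A hat denotes the Fourier transform, and $H$ is the Hilbert transform.

**Theorem 4.** *Consider regular bandwidths, and limits $g$ which are not almost everywhere zero.*

(i) *Let $p=1$. A pair $(F,g)$ satisfies (2) for some kernel and bandwidths if and only if $F$ has a density $f\in L^2$ and $g$ is a bounded uniformly continuous version of $af+bHf$ for some real $a,b$.*

(ii) *Let $T\in\mathcal T$, $T\neq0$, with $\hat T$ smooth away from the origin. If $\hat T$ has no zero there, then (2), for any kernel with limit $T$, implies that $F$ has a density in $L^2$. If $\hat T$ has a zero, then (2) holds for some singular $F$ and some kernel with limit $T$.*

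(iii) *Let $p\ge2$ and let $F$ have moments of all orders. If (2) holds for any kernel whatever, then $\omega\cdot X_1$ has a density in $L^2(R)$ for some unit vector $\omega$. It can happen that $F$ is carried by a line segment and $g$ is discontinuous.*

We prepare the proofs by five lemmas. From [3] we take the idea of passing to $Ef_n$ one point at a time, and the use of the fact that the convolution of a bounded function with an integrable one is uniformly continuous. Comparing dilates by Wiener's division lemma is the method of Shapiro [9], and the homogeneity of scaling limits is standard in Tauberian theory [10]. Lemma 2 uses the second moment method of minimax testing [11]. For $T=\delta$, Lemma 5 reduces to the polar coordinate argument in Kaufman's proof of Marstrand's projection theorem (see [12]). The difficulty in general is that $\hat T$ need not be a function or a measure.

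We put $\lambda=nh_n^p$. The *spectrum* of a function is the support of its Fourier transform, and $B(r)$ is the closed ball of radius $r$ about $0$. The constant $C$ may change from line to line. Suprema over $x$ of jointly Borel functions are universally measurable, so the probabilities below are well defined.

**Lemma 1.** *Let $K\not\equiv0$, $c_n\ne0$, and $\|c_nf_n-g\|\to0$ in probability, with $g$ bounded. Then $K$ is bounded, $c_n/\lambda\to0$, and*

$$\sup_x\operatorname{Var}(c_nf_n(x))\to0,\qquad\|c_nK_{h_n}*F-g\|\to0.\tag{4}$$

*If $F$ has a density, then $g$ is uniformly continuous.*

*Proof.* Let $Y(y)$ be the function $c_nn^{-1}K_{h_n}(\cdot-y)$. Its norm $b_n=|c_n|\|K\|/\lambda$, possibly infinite, does not depend on $y$. Take an independent copy $(X_i')$ of the sample and put $Z_i=Y(X_i)-Y(X_i')$. Lévy's inequality, whose proof by changing signs allows infinite norms, gives

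$$P\Big(\max_{i\le n}\|Z_i\|>\varepsilon\Big)\le2P\Big(\Big\|\sum_{i\le n}Z_i\Big\|>\varepsilon\Big)\to0.$$

Hence $nP(\|Z_1\|>\varepsilon)\to0$. By Fubini's theorem there are points $y_n$ with $nP(\|Y(X_1)-Y(y_n)\|>\varepsilon)\to0$. For large $n$, therefore, the inequalities

$$\|c_nf_n-nY(y_n)\|\le n\varepsilon,\qquad\|c_nf_n\|\le\|g\|+1$$

hold together with positive probability. So $b_n\le\varepsilon+(\|g\|+1)/n$. Thus $K$ is bounded and $b_n\to0$.

For fixed $x$ let $S=\sum_iZ_i(x)$ and $\sigma^2=ES^2=2\operatorname{Var}(c_nf_n(x))$. Then $ES^4\le3\sigma^4+4b_n^2\sigma^2$. If $\sigma\ge\varepsilon\ge2b_n$, the Paley–Zygmund inequality gives $P(S^2\ge\varepsilon^2/2)\ge1/16$. For large $n$ this is impossible at every $x$, since $\|\sum Z_i\|\to0$ in probability. This proves the first part of (4), and Chebyshev's inequality gives the second.

If $F$ has a density, each $K_{h_n}*F$ is uniformly continuous, and so is the uniform limit $g$. ∎

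**Lemma 2.** *If $K$ is not almost everywhere zero and (2) holds, then $\lambda/\log n\to\infty$.*

*Proof.* By Lemma 1, $\lambda\to\infty$. Suppose that $\lambda\le A\log n$ along a subsequence, to which we restrict attention, and write $h=h_n$. We shall insert a cluster in the sample which hardly changes its law but changes $f_n$ by a fixed amount.

Choose $v\in C_c^\infty$ with $\|v\|_1=1$ and $\int Kv>0$. There are $\kappa,\tau>0$ with

$$\int K(u-y)v(u)\,du\ge\kappa\qquad(y\in[0,\tau]^p).\tag{5}$$

Partition $R^p$ into cubes $Q=x_Q+[0,\tau h)^p$. A fixed bounded set of $F$-measure at least $3/4$ meets at most $Ch^{-p}$ of them. So, for a small constant $c>0$, the cubes with $F(Q)\ge ch^p$ have total mass $W\ge1/2$.

Let $k=\lfloor a\lambda\rfloor$, where $a>0$ and $a^2A/c\le1/4$. Independently of the sample, choose one of these cubes with probability $\pi_Q=F(Q)/W$, and choose a uniformly distributed $k$-subset $J$ of $\{1,\dots,n\}$. Replace the $X_i$, $i\in J$, by independent points with law $F(\cdot\mid Q)$. The new sample has density

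$$L=E_{Q,J}\prod_{i\in J}\frac{1_Q(x_i)}{F(Q)}$$

with respect to $F^{\otimes n}$.

If $J'$ is an independent copy of $J$ and $z\ge1$, then

$$Ez^{|J\cap J'|}\le\sum_j\binom kj(z-1)^j(k/n)^j\le e^{zk^2/n}.$$

In the expansion of $\int L^2dF^{\otimes n}$, two different cubes contribute at most $1$, and two equal cubes contribute $F(Q)^{-|J\cap J'|}$. Consequently

$$\int L^2dF^{\otimes n}-1\le\sum_Q\pi_Q^2\Big(e^{k^2/(nF(Q))}-1\Big).$$

Every exponent is at most $a^2\lambda/c\le\frac14\log n$. So the cubes with $F(Q)\le n^{-1/2}$ contribute at most $2n^{-1/4}$. The others contribute at most $e^{k^2/\sqrt n}-1\to0$. The total variation distance between the laws of the two samples therefore tends to zero. If $f_n^*$ is the estimate formed from the new sample, it follows that $\|f_n^*-f_n\|\to0$ in probability.

Now apply the functional $\ell(w)=\int w(x_Q+hu)v(u)\,du$, of norm at most one, to $f_n^*-f_n$. By (5), the inserted points contribute at least $\kappa k/\lambda\to\kappa a$. Given $Q$ and $J$, the contribution of the removed points has mean $O(k/n)$ and variance at most $\sup_x\operatorname{Var}f_n(x)$. By (4) it tends to zero in probability. This is a contradiction. ∎

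**Lemma 3.** *Let $K$ and $g$ be bounded, and let $\|c_nK_{h_n}*F-g\|\to0$. There are $\rho>0$, numbers $\varepsilon_n\to0$ and $\psi\in L^1$ with $\int\psi=1$, such that $G=g*\psi$ has the following property. If $h>0$, $t=h_n/h$, and $\varphi\in L^1$ has spectrum in $B(t\rho)$, then*

$$\|c_nK_h*\varphi-G_{1/t}*\varphi\|\le t^p\varepsilon_n\|\varphi\|_1.\tag{6}$$

*Proof.* Choose $\rho$ so that $\hat F$ has no zero in $B(\rho)$. Wiener's lemma says that if the Fourier transform of an integrable function has no zero on a compact set, then its reciprocal agrees there with another such transform. Applying it to $F$ convolved with a normal density, we obtain $\psi\in L^1$ with $\hat\psi\hat F=1$ on $B(\rho)$. Put $\varepsilon_n=\|\psi\|_1\|c_nK_{h_n}*F-g\|$.

The spectrum of $\varphi_t$ lies in $B(\rho)$, so $\varphi_t=F*\psi*\varphi_t$. Hence $\|c_nK_{h_n}*\varphi_t-G*\varphi_t\|\le\varepsilon_n\|\varphi\|_1$. The dilation $u\mapsto u_{1/t}$ turns this into (6). ∎

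**Lemma 4.** (i) *If $K$ is bounded and uniformly continuous, then for every $F$ there is a regular sequence $(h_n)$ with $\|f_n-Ef_n\|\to0$ a.s.*

(ii) *If $K\in L^2$ is continuous with compact spectrum, $F$ has a bounded density $f$, and $\lambda/\log n\to\infty$, then $\|f_n-Ef_n\|\to0$ a.s.*

*Proof.* (i) For each $j$, the functions $K_{1/j}(x-\cdot)$, $x\in R^p$, are uniformly bounded and equicontinuous. The strong law holds uniformly over such a class [13]. Let $\Delta_{n,j}$ be the uniform error. Choose an increasing sequence $N_j$ with $P(\sup_{n\ge N_j}\Delta_{n,j}>1/j)\le2^{-j}$, and put $h_n=1/j$ for $N_j\le n<N_{j+1}$.

(ii) Put $Z=f_n-Ef_n$ and $h=h_n$. Bernstein's inequality for functions with compact spectrum gives $\|\nabla Z\|\le C\|Z\|/h$. So if $\|Z\|>3\varepsilon$, then $|Z|>\varepsilon$ on a ball of radius $h/C$. Therefore

$$P(\|Z\|>3\varepsilon)\le Ch^{-p}\int P(|Z(x)|>\varepsilon)\,dx.$$

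The variance of $Z(x)$ is at most $V(x)=\lambda^{-1}(K^2)_h*f(x)$, and both $\|V\|$ and $\int V$ are at most $C/\lambda$. For $0<s\le\lambda/(2\|K\|)$ we have $Ee^{\pm sZ(x)}\le e^{s^2V(x)}$. Markov's inequality for $\cosh(sZ(x))-1$ gives

$$P(|Z(x)|>\varepsilon)\le\frac{s^2V(x)e^{s^2V(x)}}{\cosh(s\varepsilon)-1}.$$

Take $s=a\lambda$, with $a$ so small that this applies and $s^2\|V\|\le s\varepsilon/2$. Then $P(\|Z\|>3\varepsilon)\le Cne^{-a\varepsilon\lambda/2}$, which is summable. ∎

**Lemma 5.** *Let $p\ge2$, $T\in\mathcal T$, $T\ne0$, and let $F$ have moments of all orders. If $T*F$ is a bounded function $g$, then $\int_0^\infty|\hat F(t\omega)|^2dt<\infty$ for some unit vector $\omega$.*

*Proof.* Put $\Phi=\hat F$. It is smooth with bounded derivatives, and $\Phi\hat T=\hat g$. The distribution $\hat T$ is homogeneous of degree $0$, so it cannot be supported at the origin. Away from the origin it is independent of the radial variable. Thus there is a distribution $\mu\ne0$ on the unit sphere such that

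$$\int g\hat u=\Big\langle\mu,\ \omega\mapsto\int_0^\infty\Phi(t\omega)u(t\omega)t^{p-1}dt\Big\rangle\qquad\big(u\in C_c^\infty(R^p\setminus\{0\})\big).\tag{7}$$

Suppose the conclusion false. We shall cover the sphere by caps on which we can divide by $\Phi$ in (7), and deduce that $\mu=0$.

Fix a smooth $b\ge0$, supported in $(1/4,2)$ and equal to $1$ on $[1/2,1]$. Put $\varepsilon=1/(12p+4)$ and

$$I_R(\omega)=\int_0^R|\Phi(t\omega)|^2dt,\qquad D_R(\omega)=\int_0^\infty b(t/R)|\Phi(t\omega)|^2dt,$$

where $R$ runs over the powers of $2$. Call $R$ *good for* $\omega$ if

$$I_R(\omega)\ge1\quad\text{and}\quad D_R(\omega)\ge R^{-\varepsilon}I_R(\omega).$$

Every unit vector $\omega$ has arbitrarily large good $R$. Indeed, $I_R(\omega)\to\infty$ and $D_R\ge I_R-I_{R/2}$. If no large $R$ were good, we would eventually have $I_R\le I_{R/2}/(1-R^{-\varepsilon})$, and $I_R(\omega)$ would be bounded.

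*Step 1: estimates near a good direction.* Let $R$ be good for $\omega_0$, and put $I=I_R(\omega_0)$. We claim that for every multi-index $\beta$,

$$\int_0^{2R}|(\partial^\beta\Phi)(t\omega)|^2dt\le C_\beta R^{2|\beta|\varepsilon}I\qquad(|\omega-\omega_0|\le R^{-1-\varepsilon}).\tag{8}$$

Inserting the weight $e^{-t^2/R^2}$ and integrating over the whole line, we bound the left side by

$$CR\iint|x|^{|\beta|}|y|^{|\beta|}\exp\{-R^2((x-y)\cdot\omega)^2/4\}\,dF(x)dF(y).$$

By the moment assumption, the region where $|x|$ or $|y|$ exceeds $R^\varepsilon$ contributes at most $C_\beta$. In the remaining region $R|(x-y)\cdot(\omega-\omega_0)|\le2$. So, with $s=R(x-y)\cdot\omega_0$, the exponential is at most $C/(1+s^2)$. For all real $s$,

$$\frac1{1+s^2}\le C\,\frac{4(s-\sin s)}{s^3}=C\int_{-1}^1(1-|r|)^2\cos(sr)\,dr.$$

The integral of the last expression against $R\,dF(x)dF(y)$ is at most $CI$. This proves (8).

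By (8) and the Cauchy–Schwarz inequality, the derivatives of $D_R$ of order $j$ are at most $C_jR^{j(1+\varepsilon)}I$ in the same neighbourhood of $\omega_0$. Put $d_R=R^{-1-3\varepsilon}$. If $R$ exceeds a constant independent of $\omega_0$, we get

$$D_R(\omega)\ge\tfrac12R^{-\varepsilon}I\qquad(|\omega-\omega_0|\le4d_R).\tag{9}$$

*Step 2: a partition of unity.* Fix a large $R_0$. By compactness, the sphere is covered by finitely many open caps, each having radius $d_R$ for some $R\ge R_0$ which is good for its centre. Let $E_R$ be the set of centres belonging to $R$.

Choose smooth functions $0\le\chi_R\le1$, equal to $1$ within distance $d_R$ of $E_R$ and to $0$ beyond distance $3d_R$, whose derivatives of order $j$ are at most $C_jd_R^{-j}$. The functions

$$\theta_R=\chi_R\prod_{R'<R}(1-\chi_{R'})$$

add up to $1$ on the sphere. Since $\sum_{R'\le R}d_{R'}^{-1}\le Cd_R^{-1}$, they obey derivative bounds of the same form, with constants independent of the cover.

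*Step 3: division.* For a smooth function $v$ on the sphere, define

$$u_R(t\omega)=\frac{v(\omega)\theta_R(\omega)}{D_R(\omega)}\,b(t/R)\,t^{1-p}\,\overline{\Phi(t\omega)},$$

with $u_R=0$ where $\theta_R=0$. By (9), $u_R\in C_c^\infty(R^p\setminus\{0\})$, and (7) gives $\langle\mu,v\theta_R\rangle=\int g\hat u_R$.

Consider a ray meeting the support of $u_R$. Its direction $\omega$ lies within $3d_R$ of some $\omega_0\in E_R$. Put $I=I_R(\omega_0)$, and take derivatives of order $j$ in the variable $\xi=t\omega$, where $R/4\le|\xi|\le2R$.

- Those of $v\theta_R$ are $O(R^{3j\varepsilon})$.
- Those of $1/D_R$ are $O(R^{(2j+1)\varepsilon}I^{-1})$, by Step 1.
- Those of $b(t/R)t^{1-p}$ are $O(R^{1-p})$.
- Those of $\Phi$ have norm $O(R^{j\varepsilon}I^{1/2})$ in $L^2(dt)$, by (8).

Hence, for $|\beta|\le p$,

$$\Big(\int_0^\infty|(\partial^\beta u_R)(t\omega)|^2t^{p-1}dt\Big)^{1/2}\le CR^{(1-p)/2+(3p+1)\varepsilon}I^{-1/2}\le CR^{-1/4}.$$

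Here we used $p\ge2$ and $I\ge1$. Integrate over $\omega$ and use $\|\hat u\|_1\le C\sum_{|\beta|\le p}\|\partial^\beta u\|_2$. This gives

$$|\langle\mu,v\rangle|\le\|g\|\sum_{R\ge R_0}\|\hat u_R\|_1\le CR_0^{-1/4},$$

with $C$ independent of $R_0$. Letting $R_0\to\infty$ gives $\mu=0$, a contradiction. ∎

**Proof of Theorem 1.** (i) Since $g\ne0$, we have $K\not\equiv0$ and $c_n\ne0$ for large $n$. So Lemmas 1 and 3 apply. Here $G$ is integrable, with $\int G=1$.

Suppose $h_{n_j}/h_{m_j}\to t\in(0,\infty)$. Let $\varphi\in\mathcal S$ have spectrum in the interior of $B(t\rho)$, and put $w_j=K_{h_{m_j}}*F*\varphi$. By (4), and by (6) applied to $F*\varphi$,

$$c_{m_j}w_j\to g*\varphi,\qquad c_{n_j}w_j\to G_{1/t}*F*\varphi$$

uniformly. If $\int\varphi=1$, both limits have integral $1$. It follows that $c_{n_j}/c_{m_j}$ converges, and that its limit is $1$. The two limits are therefore equal for every such $\varphi$, so

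$$\hat g(\xi)=\hat G(\xi/t)\hat F(\xi)\qquad(|\xi|<t\rho).$$

By (3) we may let $t\to\infty$, which gives $\hat g=\hat F$. Thus $g$ is the density of $F$. It is uniformly continuous by Lemma 1.

(ii) Let $A>1$ exceed all the finite limits in (3). Put $\eta_1=\max h_n$, and let $\eta_{j+1}$ be the largest bandwidth not exceeding $\eta_j/A$. Every $h_n$ lies in one of the intervals $(\eta_j/A,\eta_j]$. By the choice of $A$, $\eta_j/\eta_{j+1}\to\infty$.

Take a density $g\in\mathcal S$ with spectrum in $B(1)$, and put

$$f(x)=g(x)\{1+\cos((2A+1)x_1)\}.$$

The spectrum of $f-g$ lies in $\{2A\le|\xi|\le2A+2\}$. In particular, $f$ is a density.

Choose real $M,w\in\mathcal S$ with compact spectra, such that $\hat M=1$ near $0$, $\hat w=0$ on $B(1)$, and $\hat w=1$ on $\{2\le|\xi|\le2A+2\}$. Put

$$K=M-\sum_iw_{1/\eta_i}.$$

The series converges uniformly and in $L^2$, and $K$ has compact spectrum.

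Let $h\in(\eta_j/A,\eta_j]$ with $j$ large. Comparing spectra, we find that $M_h*f=f$, that $w_{h/\eta_j}*f=f-g$, and that $w_{h/\eta_i}*f=0$ for $i<j$. Therefore

$$\|K_h*f-g\|\le\|w\|\sum_{i>j}(\eta_i/h)^p\to0\qquad(j\to\infty).$$

Lemma 4(ii) now gives (2). ∎

**Proof of Theorem 2.** Part (i) is contained in Lemmas 1 and 2.

For (ii), use Lemma 3 with $c_n=1$. We first show that

$$\|K_h*\varphi\|\le CR^p\|\varphi\|_1\quad\text{for all }h>0,\text{ if }\varphi\text{ has spectrum in }B(R).\tag{10}$$

If $Rh/\rho>h_1$, this follows from $\|K_h\|=h^{-p}\|K\|$. Otherwise take the last $n$ with $h_n\ge Rh/\rho$. By regularity, $t=h_n/h$ lies between $R/\rho$ and $CR/\rho$, and (6) gives (10).

Next let $\varphi\in\mathcal S$ have spectrum in $B(R)$, and fix $t>R/\rho$. As $h\to0$, regularity lets us choose $n=n(h)\to\infty$ with $t(h)=h_n/h\to t$. Since $G$ is bounded and continuous, (6) shows that $K_h*\varphi\to G_{1/t}*\varphi$ pointwise. In particular, $G_{1/t}*\varphi$ is the same for all $t>R/\rho$. It therefore equals $G_{1/t(h)}*\varphi$ for small $h$, and (6) shows that the convergence is uniform.

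Any $\varphi\in\mathcal S$ is a sum of functions $\varphi^{(j)}\in\mathcal S$ with spectra in $B(2^j)$, such that $\sum_j2^{jp}\|\varphi^{(j)}\|_1$ is bounded by a Schwartz seminorm of $\varphi$. By (10), $K_h*\varphi$ converges uniformly for every $\varphi\in\mathcal S$. Thus $K_h$ tends to a tempered distribution $T$, and

$$\|K_h*\varphi-T*\varphi\|\to0\qquad(h\to0,\ \varphi\in\mathcal S).\tag{11}$$

Since $(K_h)_t=K_{th}$, the distribution $T$ is homogeneous of degree $-p$. So $T\in\mathcal T$. Finally, (4) and (11) give $g*\varphi=\lim K_{h_n}*\varphi*F=(T*\varphi)*F$, that is, $g=T*F$.

For the converse, take a real $\varphi\in\mathcal S$ with $\int\varphi=1$, and put $K=T*\varphi$. This kernel is bounded, together with all its derivatives. By homogeneity, $K_h=T*\varphi_h\to T$, and $K_h*F=\varphi_h*g\to g$ uniformly. Apply Lemma 4(i). ∎

**Proof of Theorem 3.** Let $g=T*F$ be a limit, and let $F_t$ be the law of $tX_1$. By homogeneity $g_t=T*F_t$. Since $T*\varphi$ is bounded and continuous for $\varphi\in\mathcal S$,

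$$g_t\to T\quad\text{in }\mathcal S'\text{ as }t\to0.\tag{12}$$

Observe also that a non-negative element of $\mathcal T$ is a measure giving the same mass to every ball about $0$. It is therefore a multiple of $\delta$.

If $g$ is integrable, (12) gives $T=(\int g)\delta$. If $g\ge0$, it gives $T\ge0$. In both cases $T=c\delta$, and $c\ne0$ if $g$ is not almost everywhere zero. Conversely, if $T=c\delta$ with $c\ne0$, then (2) implies $g=cF$ as distributions. So $F$ has the density $g/c$, which is uniformly continuous by Lemma 1. This proves (i) and (ii).

For (iii), we first find $\varphi\in C_c^\infty$ with

$$\varphi\ge0,\qquad\varphi(0)>0,\qquad T*\varphi(0)=0.$$

This is trivial if $T=0$. Otherwise neither $T$ nor $-T$ is non-negative, so $\varphi\mapsto T*\varphi(0)$ takes both signs on non-negative test functions. Start with one which is positive at $0$, and add, if necessary, a multiple of one giving the opposite sign.

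Put $U(x,h)=K_h*\varphi(x)$ for $h>0$, and $U(x,0)=T*\varphi(x)$. By (11) and the assumptions on $K$, the map $h\mapsto U(\cdot,h)$ is continuous from $[0,\infty)$ to $C_0(R^p)$, and its norm tends to $0$ as $h\to\infty$. So $U$ is continuous on the closed half-space, and vanishes at the origin and at infinity.

Choose $0<r_j<R_j$ such that $|U(z)|\le2^{-j}$ unless $r_j\le|z|\le R_j$. Then choose $0<t_j\le2^{-j}$ so that the intervals $[t_jr_j,t_jR_j]$ are disjoint. For every $z$,

$$\sum_j|U(z/t_j)|\le\sup|U|+1.\tag{13}$$

Let $f(x)=a\sum_jj^{-1}\varphi(x/t_j)$, with $a$ chosen to make $f$ a density. It is essentially unbounded near $0$, because $\sum j^{-1}=\infty$. On the other hand,

$$K_h*f(x)=a\sum_jj^{-1}U(x/t_j,h/t_j).$$

By (13), this series converges uniformly in $(x,h)$. Each term converges uniformly in $x$ as $h\to0$. Hence $K_h*f$ converges uniformly to a bounded function, and Lemma 4(i) completes the proof. ∎

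**Proof of Theorem 4.** By (12), a limit $g=T*F$ vanishes almost everywhere if and only if $T=0$. We begin with (ii).

Suppose that $\hat T$ has no zero, so that $|\hat T|$ is bounded below. Let $\varphi\in C_c^\infty$ be a density, and put $q=F*\varphi_t$. Then $T*q=g*\varphi_t$ is bounded by $\|g\|$. A multiplier which is homogeneous of degree zero and smooth away from the origin is bounded on $L^r$ for $1<r<\infty$ [14]. Using $r=3/2$, Plancherel's theorem and $\|q\|_1=1$, we obtain

$$\|q\|_2^2\le C\|T*q\|_2^2\le C\|g\|^{1/2}\|T*q\|_{3/2}^{3/2}\le C\|q\|_{3/2}^{3/2}\le C\|q\|_2.$$

So $\|F*\varphi_t\|_2$ is bounded in $t$, and $F$ has a density in $L^2$.

Suppose instead that $\hat T(\omega)=0$ for a unit vector $\omega$. Since $T$ is real, $\hat T(-\omega)=0$ too, and $T\ne0$ forces $p\ge2$. Let $F$ be the product of the Cantor measure $\nu$, placed on the line through $\omega$, and a Schwartz density on $\omega^\perp$ with compact spectrum. This $F$ is singular.

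On the support of $\hat F$ we have $|\hat T(\xi)|\le C/(1+|\xi\cdot\omega|)$. The measure $\nu$ has finite energy of order $1/2$, that is, $\int|\hat\nu(t)|^2|t|^{-1/2}dt<\infty$ (see [12]). By the Cauchy–Schwarz inequality, $\hat T\hat F$ is integrable. Thus $T*F\in C_0(R^p)$, and the converse part of Theorem 2 applies.

(i) On the line, the homogeneous distributions of degree $-1$ are the combinations of $\delta$ and $\mathrm{p.v.}\,1/(\pi x)$ [15, §3.2]. Hence $\hat T=a-ib\operatorname{sgn}\xi$ with $a,b$ real, and this has no zero if $T\ne0$. Necessity follows from (ii) and Theorem 2. Sufficiency is the converse part of Theorem 2.

(iii) The first assertion follows from Theorem 2, Lemma 5 and Plancherel's theorem.

For the second, let $X_i=(V_i,0,\dots,0)$, where $V_i$ has a density $q\in C_c^\infty(R)$. Take a density $\psi\in C_c^\infty(R)$. For the kernel $\psi^{(p-1)}(x_1)$ we have $Ef_n(x)=(\psi_{h_n}*q^{(p-1)})(x_1)$, with one-dimensional dilation and convolution. By Lemma 4(i), (2) holds with limit $q^{(p-1)}(x_1)$ for suitable regular bandwidths.

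Multiplying the kernel by $\operatorname{sgn}x_2$ multiplies the estimate by $\operatorname{sgn}x_2$. The limit becomes the discontinuous function $q^{(p-1)}(x_1)\operatorname{sgn}x_2$. ∎

**Note 1.** For the Fourier integral kernel $K(x)=\prod_i\sin x_i/(\pi x_i)$ and arbitrary $h_n\to0$, we obtain a complete criterion. Relation (2) holds if and only if $F$ has the uniformly continuous density $g$, $\|K_{h_n}*g-g\|\to0$, and $nh_n^p/\log n\to\infty$.

Indeed, $K_h*\varphi=\varphi$ for small $h$ when $\varphi\in\mathcal S$ has compact spectrum, so (4) gives $F*\varphi=g*\varphi$. The rest follows from Lemmas 1, 2 and 4(ii).

**Note 2.** Without a restriction on the bandwidths, the limit need have no relation to $F$. There is a single kernel such that, for a sample from the standard normal density $f$, every $g\in C_0(R^p)$ is the limit in (2) for some $(h_n)$.

To see this, note that the real Schwartz functions with compact spectrum avoiding $0$ are dense in $C_0$, and each is $w*f$ for a function $w$ of the same kind. Choose such $w^{(j)}$ so that every tail of the sequence $(w^{(j)}*f)$ is dense. With $M$ as in the proof of Theorem 1, put $K=M+\sum_j(w^{(j)})_{1/\eta_j}$.

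Since $\int w^{(i)}=0$, the norm $\|(w^{(i)})_t*f\|$ tends to $0$ both as $t\to0$ and as $t\to\infty$. If $\eta_j$ decreases fast enough, then $K$ lies in $L^2$, has compact spectrum, and satisfies $\|K_{\eta_j}*f-f-w^{(j)}*f\|\to0$. Let $h_n$ run slowly through a suitable subsequence of $(\eta_j)$, and apply Lemma 4(ii).

**Note 3.** Two questions are left open for $p\ge2$. We do not know whether the moment condition in Theorem 4(iii) can be dropped. Nor have we determined which functions $T*F$ that are not uniformly continuous occur as limits. By Theorem 2(i), this can happen only when $F$ has no density.
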